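# ON CALMNESS AND THE SUPPORT PRINCIPLE IN RANDOMLY PERTURBED NONCONVEX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Summary.* We study problems with $m$ equality constraints whose data have uniformly Lipschitz derivatives in $n\ge 10(m+1)$ of the variables. The other variables may be discrete or infinite-dimensional and may enter discontinuously. The objective and the constraints receive a random affine perturbation of size $\tau$ in the smooth variables. If these variables range over unit balls and the data obey a uniform bound $L$, then the probability that the problem is feasible and the penalty parameter $R$ is not exact is at most $(100L(m+1)/\tau)^{49}/R$. If the other variables range over a separable metric space, then for almost every perturbation all local solutions have Lagrange multipliers, although Sard's theorem fails in this setting. Applications concern nonconvex inclusions, constraints given by arbitrary closed sets, and the maximum principle.

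*Keywords:* Calmness, exact penalty, support principle, set-valued map, random perturbation.

*AMS Subject Classification:* Primary: 90C31, Secondary: 49J53, 49K27, 28A75.

## 1. INTRODUCTION

We are concerned with the problem

$$
f(x,u)\to\inf\quad\text{subject to}\quad G(x,u)=0,\quad x\in S_u,\quad u\in U, \tag{1.1}
$$

where $U$ is an arbitrary nonempty set, $S_u\subset\mathbb R^n$, and $G$ has values in $\mathbb R^m$, $m\ge1$. Smoothness will be required only in $x$. The variable $u$ may contain integer decisions, measurable controls, or a point of a closed set $K$ that turns a constraint $\mu\in K$ into an equation. Constraints on $u$ alone belong to the definition of $U$ and are not counted in $m$. If $f$ does not depend on $u$, the constraints amount to the inclusion

$$
0\in F(x),\qquad F(x)=\{G(x,u)\mid u\in U,\ x\in S_u\}. \tag{1.2}
$$

Outrata [16] extended the support principle to inclusions with a nonconvex map $F$ and proposed to solve such problems by exact penalization. His central hypothesis is that the solution is a regular point of the constraints, or that the problem is calm there. This leaves two questions. How often is a nonconvex problem calm, and how large is the penalty parameter then?

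The known answers depend on structure in the constraints. Inequality constrained problems are calm for almost all right-hand sides, because the value function is monotone [5]. For general constraints, calmness is known on a dense subset of the feasible right-hand sides [4]. Sard's theorem gives constraint qualifications almost everywhere for smooth finite-dimensional programs [20], and its nonsmooth versions do the same for semialgebraic and tame data [3], [7], [10]. In infinite dimensions Sard's theorem is false [1], [12], and the positive results of [14] require good finite-dimensional approximation. For mixed-integer nonlinear problems, finite penalty parameters are obtained in [13] under assumptions on the given instance.

We show that $10(m+1)$ smooth variables suffice, whatever the rest of the problem looks like, provided that the objective and the constraints are perturbed affinely in these variables. Under uniform bounds on the data, Theorem 2.1 gives a tail estimate for the exact penalty parameter. The estimate is polynomial in $m$ and depends neither on $n$ nor on $U$. Theorem 2.2 gives multipliers at all local solutions for almost every perturbation when $U$ is a separable metric space. These are not transversality theorems: the derivative of the constraints may vanish at a solution for every small perturbation (Example 3.1).

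The perturbation models follow the ideas of smoothed analysis [19] and prevalence [9]. A discrete precedent is [2], where random linear objectives and inequalities are treated over arbitrary subsets of $\{0,1\}^n$.

In the following definitions $v$ is the optimal value of (1.1), assumed finite, and $(x,u)$ runs through all pairs with $u\in U$, $x\in S_u$.

**Definition 1.1.** A number $R>0$ is an *exact penalty parameter* if $f(x,u)+R|G(x,u)|\ge v$ for all $(x,u)$. The problem is *calm* if it has such a parameter.

For the equivalence of exact penalization and calmness of the value function, see [4].

**Definition 1.2.** A vector $y^*\in\mathbb R^m$ is a *supporting multiplier* if for every $\varepsilon>0$ there is $\delta>0$ such that

$$
f(x,u)+\langle y^*,G(x,u)\rangle\ge v-\varepsilon|G(x,u)|\quad\text{whenever } |G(x,u)|\le\delta. \tag{1.3}
$$

Up to sign, $y^*$ is a Fréchet subgradient of the value function. The use of subgradients of this function as multipliers is classical [17]. If $f$ is bounded, (1.3) implies calmness.

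Norms are Euclidean, and matrices carry the operator norm. The closed unit ball of $\mathbb R^k$ is $B_k$, and its volume is $\omega_k$. We write $T_\Omega$ and $C_\Omega\subset T_\Omega$ for the contingent cone and Clarke's tangent cone, $D^*$ for the positive dual of a cone $D$, $N_\Omega=-C_\Omega^*$ for the normal cone, and $\partial$ for Clarke's generalized gradient [6]. Rademacher's theorem and the coarea formula can be found in [8].

## 2. CALMNESS AND OPTIMALITY CONDITIONS

Put $M=m+1$ and $\Phi_u=(f(\cdot,u),G(\cdot,u)):S_u\to\mathbb R^M$. We assume that, for some $L\ge1$ and all $u\in U$,

(i) $n\ge10M$;

(ii) $S_u$ is a closed ball of radius one contained in $LB_n$;

(iii) $\Phi_u$ is differentiable, $|\Phi_u|\le L$, $\|D\Phi_u\|\le L$, and $D\Phi_u$ is $L$-Lipschitz.

For $a\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the *perturbed problem* is (1.1) with the data

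$$
\tilde f(x,u)=f(x,u)+\langle a,x\rangle,\qquad \tilde G(x,u)=G(x,u)+Ax-b .
$$

Fix $\tau\in(0,1]$. Let $a$ and the rows of $A$ be uniformly distributed in $\tau B_n$, let $b$ be uniformly distributed in $\tau B_m$, and let all these vectors be independent. Set

$$
\Lambda=100LM/\tau\ \ge 200 .
$$

**Theorem 2.1.** *Assume* (i)–(iii) *and let $R>0$. Outside an event of probability at most $\Lambda^{49}/R$, one of the following holds.*

(a) *The perturbed problem is feasible, $R$ is an exact penalty parameter for it, and it has a supporting multiplier with $|y^*|\le R$.*

(b) *The perturbed problem is infeasible, and the penalty detects this: $\inf(\tilde f+R|\tilde G|)>2L\ge\sup\tilde f$.*

*In particular, with probability one the perturbed problem is either infeasible, or calm and has a supporting multiplier.*

Let $\Theta$ be the $M\times n$ matrix formed by $a$ and the rows of $A$, and denote its rows by $\theta_1,\dots,\theta_M$. Then $\|\Theta\|\le\sqrt M$. We study the image of the problem,

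$$
E=\bigcup_{u\in U}H_u(S_u)\subset\mathbb R^M,\qquad H_u(x)=\Phi_u(x)+\Theta x .
$$

The proof uses three lemmas. The first shows that one fixed point $H_u(x)$ very probably lies in a ball contained in $E$. A union bound over $U$ is impossible. The second lemma replaces it by a volume argument, and shows that *every* point of $E$ is very close to such a ball. The third deduces that the boundary of a set with this property is small.

We need an elementary estimate. Let $W\subset\mathbb R^n$ be a subspace of dimension $k\ge n/2$. Let $T$ be a Borel set whose intersection with each translate of $W$ lies in a ball of radius $t$. Since $B_k\times B_{n-k}\subset\sqrt2B_n$, Fubini's theorem gives

$$
\mathbb P(\theta_i\in T)\le\frac{\omega_k\omega_{n-k}}{\omega_n}\Big(\frac t\tau\Big)^k\le\Big(\frac{2t}\tau\Big)^k . \tag{2.1}
$$

Interior balls in images of submersions are studied in [15]. The next lemma must also cover points near which the rank drops by one. Estimating singular values through distances between rows, as we do below, is a standard device, cf. [18].

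**Lemma 2.1.** *Fix $u\in U$, $x\in S_u$ and $\rho>0$, and put $d=n-M$. With probability at least $1-(\Lambda^4\rho)^d$, the point $H_u(x)$ belongs to a closed ball of radius $\rho$ contained in $H_u(S_u)$.*

Proof. *Step 1: a chart.* Let $z$ be the centre of $S_u$ and let $Y$ be an $(n-1)$-dimensional subspace orthogonal to $x-z$. For $\xi\in Y$ with $|\xi|\le1$ put

$$
\chi(\xi)=x+\xi-|\xi|^2(x-z),\qquad h(\xi)=H_u(\chi(\xi))-H_u(x).
$$

Here $\chi(\xi)\in S_u$, because $|\chi(\xi)-z|^2\le(1-|\xi|^2)^2+|\xi|^2\le1$. The derivative $Dh$ has Lipschitz constant at most $9L+2(L+\sqrt M)\le\Lambda$. Thus

$$
h(\xi)=J\xi+e(\xi),\qquad |e(\xi)|\le\tfrac12\Lambda|\xi|^2,\qquad \|De(\xi)\|\le\Lambda|\xi|,
$$

where $J=(D\Phi_u(x)+\Theta)|_Y$ and $\|J\|\le\Lambda$.

The rows $J_1,\dots,J_M\in Y$ are almost surely linearly independent, and we assume that they are. Let $\delta_i$ be the distance of $J_i$ from the span $V_i$ of the other rows. Let $\sigma_i$ be the least singular value of the matrix formed by those other rows. Let $W_i$ be the orthogonal complement of $V_i$ in $Y$, so that $\dim W_i=d$.

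If a matrix with at most $M$ independent rows has least singular value $\sigma$, then some row is within $\sqrt M\sigma$ of the span of the others. To see this, take the largest coordinate of a corresponding left singular vector. Conditioning on the remaining rows and using (2.1), we get

$$
\mathbb P(\sigma_i\le t)\le M(2\sqrt Mt/\tau)^{d+1}\le(\Lambda t)^{d+1}, \tag{2.2}
$$

$$
\mathbb P\big(\delta_i\le\sqrt Mt\ \big|\ \theta_k,\ k\ne i\big)\le(\Lambda t)^d . \tag{2.3}
$$

*Step 2: solving all equations but one.* Fix $i$, write $\sigma=\sigma_i$ and $s=\sigma/(4\Lambda)\le1/4$, and let a prime denote omission of the $i$-th component. For $w\in W_i$ with $|w|\le s$ and $y\in\mathbb R^{M-1}$ with $|y|\le\sigma s/2$, consider the map

$$
v\mapsto (J'|_{V_i})^{-1}\big(y-e'(w+v)\big),\qquad v\in V_i,\ |v|\le s .
$$

For $|\xi|\le\sqrt2s$ we have $|e(\xi)|\le\sigma s/4$ and $\|De(\xi)\|\le\sigma/2$. Hence the map sends its domain into itself and is a contraction with constant $1/2$. Its fixed point $v(w,y)$ is continuous in $(w,y)$ and satisfies

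$$
h'(w+v(w,y))=y,\qquad v(0,0)=0,\qquad |v(w,y)-v(w,0)|\le2|y|/\sigma . \tag{2.4}
$$

The function $v$ does not depend on $\theta_i$.

*Step 3: the exceptional events.* Put $\sigma_*=4\sqrt{\Lambda\rho}$ and define

$$
\mathcal A_i=\{\sigma_i\le\sigma_*,\ \delta_i\le\sqrt M\sigma_*\},
$$

$$
\mathcal B_i=\{|h_i(w+v(w,0))|\le4\sqrt M\rho\ \text{ for all } w\in W_i,\ |w|\le s\}.
$$

By (2.2) and (2.3), $\mathbb P(\mathcal A_i)\le(\Lambda\sigma_*)^{2d}=(16\Lambda^3\rho)^d$.

To estimate $\mathbb P(\mathcal B_i)$, fix the rows $\theta_k$, $k\ne i$. A vector $q\in W_i$ is orthogonal to $V_i$ and to $x-z$. Replacing $\theta_i$ by $\theta_i+q$ therefore adds exactly $\langle q,w\rangle$ to $h_i(w+v(w,0))$. If $\mathcal B_i$ occurs for both rows, then $|q|\le8\sqrt M\rho/s$. By (2.1), the conditional probability of $\mathcal B_i$ is at most $(4\sqrt M\Lambda^2\rho/\sigma_i)^d$. By (2.2),

$$
\mathbb E\,\sigma_i^{-d}=d\int_0^\infty t^{-d-1}\,\mathbb P(\sigma_i\le t)\,\mathrm dt\le(d+1)\Lambda^d .
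$$

The union of all $\mathcal A_i$ and $\mathcal B_i$ thus has probability at most

$$
M(d+2)(16\sqrt M\Lambda^3\rho)^d\le(\Lambda^4\rho)^d .
$$

*Step 4: the ball.* Suppose that none of these events occurs, and choose $i$ with the least $\delta_i$. The least singular value of $J$ is at most $\sigma_i$, so $\delta_i\le\sqrt M\sigma_i$. As $\mathcal A_i$ does not occur, $\sigma=\sigma_i>\sigma_*$.

Write $J_i=\sum_{k\ne i}c_kJ_k+J_i^\perp$ with $J_i^\perp\in W_i$. Then $|c_k|\delta_k\le\delta_i$, so $|c_k|\le1$. Let $\nu$ be a unit vector with $\nu_k=-c_k\nu_i$ for $k\ne i$. Then $|\nu_i|\ge M^{-1/2}$, and $\langle\nu,Jv\rangle=0$ for all $v\in V_i$.

Put $\varphi(w,y)=\langle\nu,h(w+v(w,y))\rangle$. This is defined for $|y|\le2\rho$, since $2\rho\le\sigma^2/(8\Lambda)=\sigma s/2$. From (2.4) and the bounds on $e$,

$$
|\varphi(0,y)|\le\frac{2\Lambda|y|^2}{\sigma^2}\le\frac{|y|^2}{8\rho},\qquad |\varphi(w,y)-\varphi(w,0)|\le|y| .
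$$

As $\mathcal B_i$ does not occur, there is $w_0\in W_i$ with $|w_0|\le s$ and $|\varphi(w_0,0)|>4\rho$. Choose the sign of $\nu$ so that $\varphi(w_0,0)>4\rho$.

Let $q\in\rho\nu+\rho B_M$. Then $|q|\le2\rho$ and $|q|^2\le2\rho\langle\nu,q\rangle$, whence

$$
\varphi(0,q')\le\langle\nu,q\rangle\le2\rho\le\varphi(w_0,q').
$$

So $\varphi(tw_0,q')=\langle\nu,q\rangle$ for some $t\in[0,1]$. The point $\xi=tw_0+v(tw_0,q')$ satisfies $h'(\xi)=q'$ and $\langle\nu,h(\xi)\rangle=\langle\nu,q\rangle$. Since $\nu_i\ne0$, we get $h(\xi)=q$. Hence $H_u(x)+\rho\nu+\rho B_M\subset H_u(S_u)$. □

For $0<r\le1$, call a nonempty set $\Omega\subset\mathbb R^M$ *$r$-round* if the set of centres $Z=\{z\mid z+r^{8/9}B_M\subset\Omega\}$ is nonempty and

$$
\operatorname{dist}(p,Z)\le r^{8/9}+r\quad\text{for all }p\in\Omega .
$$

The radius $r^{8/9}$ is much larger than the tolerance $r$ when $r$ is small. The property passes to the closure of $\Omega$ and to the sum of $\Omega$ with any nonempty set.

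**Lemma 2.2.** *For $0<r\le1$, the set $E$ is $r$-round for all $\Theta$ outside a Borel set of probability at most $(\Lambda^6r^{1/8})^n$.*

Proof. Put $\rho=r^{8/9}$ and $\varepsilon=r/\Lambda$. The sets

$$
O_u=\{(x,y)\mid x\in\operatorname{int}S_u,\ |y-\Phi_u(x)|<\varepsilon\}
$$

are open, and their union $O$ lies in $LB_n\times2LB_M$. Countably many of them, $O_{u_1},O_{u_2},\dots$, cover $O$. The *representative* of $(x,y)\in O$ is the first $u_k$ with $(x,y)\in O_{u_k}$. It does not depend on $\Theta$.

Call $(x,y)\in O$ *bad* for $\Theta$ if the conclusion of Lemma 2.1 fails at $x$ for this representative. For fixed $u$, the pairs $(x,\Theta)$ satisfying that conclusion form a closed set, by compactness of $S_u$. So the bad triples $(x,y,\Theta)$ form a Borel set. By Lemma 2.1 and Fubini's theorem, the volume $\beta(\Theta)$ of the set of bad pairs satisfies

$$
\mathbb E\beta\le\omega_n\omega_M\Lambda^{n+M}(\Lambda^4\rho)^{n-M}.
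$$

Put $\beta_0=\omega_n\omega_M\,\varepsilon^{(n+3M+1)/2}$. Since $n\ge10M\ge20$,

$$
\tfrac89(n-M)-\tfrac12(n+3M+1)\ge\tfrac n8 .
$$

The total exponent of $\Lambda$ in the resulting bound on $\mathbb E\beta/\beta_0$ is at most $6n$. Markov's inequality gives $\mathbb P(\beta\ge\beta_0)\le(\Lambda^6r^{1/8})^n$.

Now fix $\Theta$ with $\beta(\Theta)<\beta_0$, and take any point $p=H_u(x)\in E$. Let $z$ be the centre of $S_u$. Choose a subspace $W\subset\ker DH_u(x)$ of dimension $n-M-1$ orthogonal to $x-z$. Consider the points

$$
\bar x=x-2\varepsilon(x-z)+w+v,\qquad w\in W,\ |w|\le\sqrt\varepsilon,\quad v\in W^\perp,\ |v|<\varepsilon .
$$

They lie in $\operatorname{int}S_u$, because $(1-2\varepsilon)^2+\varepsilon\le(1-\varepsilon)^2$. Also $|\bar x-x|\le2\sqrt\varepsilon$, so Taylor's formula gives

$$
|H_u(\bar x)-p|\le3(L+\sqrt M)\varepsilon+2L\varepsilon .
$$

The pairs $(\bar x,y)$ with such $\bar x$ and $|y-\Phi_u(\bar x)|<\varepsilon$ form a subset of $O$ of volume

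$$
\omega_{n-M-1}\,\omega_{M+1}\,\omega_M\,\varepsilon^{(n-M-1)/2+(M+1)+M}\ge\beta_0 .
$$

One of these pairs is therefore not bad. Let $\bar u$ be its representative. Then $H_{\bar u}(\bar x)$ lies in a ball of radius $\rho$ contained in $E$, and

$$
|H_{\bar u}(\bar x)-H_u(\bar x)|=|\Phi_{\bar u}(\bar x)-\Phi_u(\bar x)|<2\varepsilon .
$$

The distance of $p$ from that ball is at most $(5L+3\sqrt M+2)\varepsilon\le r$. □

From now on $r_j=2^{-j}$. The comparison of parallel surfaces in Step 1 below goes back to Kneser [11]. We iterate it over all scales.

**Lemma 2.3.** *Let $\Omega\subset\mathbb R^M$ be closed and $r_j$-round for all $j\ge j_0$, where $r_{j_0}\le\Lambda^{-48}$. Let $Q\supset\tau B_M$ be compact and convex. Then for all $j\ge j_0$*

$$
\operatorname{vol}\big(Q\cap((\Omega+r_jB_M)\setminus\Omega)\big)\le5\cdot2^{j_0}\,r_j\operatorname{vol}Q .
$$

Proof. Put $\kappa=2M/\tau$ and $w(y)=\exp(-\kappa\operatorname{dist}(y,Q))$. Since $Q+tB_M\subset(1+t/\tau)Q$,

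$$
\int w=\int_0^\infty\kappa e^{-\kappa t}\operatorname{vol}(Q+tB_M)\,\mathrm dt\le2\operatorname{vol}Q .
$$

Put $\rho_j=r_j^{8/9}$, $\eta_j=r_j^{1/18}$ and $\ell_j=\eta_j\rho_j$. Then $r_j=\eta_j\ell_j$, $\ell_j\le2\ell_{j+1}$, and

$$
\sum_{j\ge j_0}\eta_j\le27\eta_{j_0}\le27\Lambda^{-2}.
$$

Let $Z_j$ be the closed set of centres of balls of radius $\rho_j$ contained in $\Omega$. Define

$$
d_j=\operatorname{dist}(\cdot,Z_j)-\rho_j,\qquad V_j(t)=\int_{\{d_j\le t\}}w,\qquad P_j(t)=\int_{\{d_j=t\}}w\,\mathrm d\mathcal H^{M-1},
$$

where $\mathcal H^{M-1}$ is Hausdorff measure. By the coarea formula, $V_j(t_2)-V_j(t_1)=\int_{t_1}^{t_2}P_j$ for $-\rho_j<t_1<t_2$.

*Step 1: one scale.* Let $-\rho_j<t_1<t_2$ and $\lambda=(\rho_j+t_1)/(\rho_j+t_2)$. If $d_j(y)=t_2$ and $z$ is a point of $Z_j$ nearest to $y$, then $\bar y=z+\lambda(y-z)$ satisfies $d_j(\bar y)=t_1$. For two such pairs we have $\langle y_1-y_2,z_1-z_2\rangle\ge0$, and so $|\bar y_1-\bar y_2|\ge\lambda|y_1-y_2|$.

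Thus $\{d_j=t_2\}$ is the image of a closed subset of $\{d_j=t_1\}$ under a $\lambda^{-1}$-Lipschitz map that moves points by $t_2-t_1$. It follows that $P_j(t_2)\le\lambda^{1-M}e^{\kappa(t_2-t_1)}P_j(t_1)$. In particular,

$$
P_j(t_2)\le e^{\Lambda\eta_j}P_j(t_1)\qquad\text{for }-2\ell_j\le t_1<t_2\le2\ell_j .
$$

Consequently, if $I'\subset I\subset[-2\ell_j,2\ell_j]$ are intervals with the same right endpoint, the mean of $P_j$ over $I'$ is at most $e^{\Lambda\eta_j}$ times its mean over $I$.

*Step 2: consecutive scales.* The inclusion $Z_j+(\rho_j-\rho_{j+1})B_M\subset Z_{j+1}$ gives $V_{j+1}(-\ell_j)\ge V_j(-\ell_j)$. Roundness gives

$$
\{d_{j+1}\le r_j\}\subset\Omega+r_jB_M\subset\{d_j\le2r_j\},
$$

so $V_{j+1}(2r_{j+1})\le V_j(2r_j)$.

Let $\alpha_j$ be the mean of $P_j$ over $[-\ell_j,2r_j]$. Step 1, applied to $P_{j+1}$ and $I=[-\ell_j,2r_{j+1}]$, yields

$$
\alpha_{j+1}\le e^{\Lambda\eta_j}\,\frac{V_{j+1}(2r_{j+1})-V_{j+1}(-\ell_j)}{\ell_j}\le e^{\Lambda\eta_j}(1+2\eta_j)\,\alpha_j .
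$$

The product of all the factors $e^{\Lambda\eta_j}(1+2\eta_j)$ is at most $\exp(27(\Lambda+2)\Lambda^{-2})\le5/4$. Moreover,

$$
\alpha_{j_0}\le2\operatorname{vol}Q/\ell_{j_0}\le2\cdot2^{j_0}\operatorname{vol}Q .
$$

The set in the assertion lies in $Q\cap\{0<d_j\le2r_j\}$, and $w=1$ on $Q$. By Step 1 its volume is at most

$$
V_j(2r_j)-V_j(0)\le2r_je^{\Lambda\eta_j}\alpha_j\le\tfrac52r_j\alpha_{j_0}\le5\cdot2^{j_0}r_j\operatorname{vol}Q .\qquad\square
$$

Proof of Theorem 2.1. *Step 1: the scale of roundness.* Let $j_*$ be the least integer with $2^{j_*}\ge\Lambda^{48}$. For $k\ge0$, the exceptional set of Lemma 2.2 at $r=r_{j_*+k}$ has probability at most $2^{-kn/8}\le4^{-k}$.

Let $j_0=j_0(\Theta)\ge j_*$ be the least index such that $\Theta$ avoids these sets for all $j\ge j_0$. It is almost surely finite, and

$$
\mathbb E\,2^{j_0}\le2^{j_*}\Big(1+\sum_{k\ge0}2^{k+1}4^{-k}\Big)\le10\Lambda^{48}. \tag{2.5}
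$$

Write points of $\mathbb R^M$ as $(t,y)\in\mathbb R\times\mathbb R^m$. The closure $\bar E$ is compact, and $|t|\le2L$ on it. Define

$$
\psi(b)=\inf\{t\mid(t,b)\in E\},\qquad g(b)=\min\{t+R|y-b|\mid(t,y)\in\bar E\}.
$$

Then $\psi(b)$ is the optimal value of the perturbed problem, and $g(b)=\inf(\tilde f+R|\tilde G|)$. The function $g$ is $R$-Lipschitz in $b$, jointly continuous in $(\Theta,b)$, and satisfies $-2L\le g\le\psi$. Its epigraph is

$$
\Omega=\bar E+\{(t,y)\mid t\ge R|y|\}.
$$

Fix $\Theta$ with $j_0<\infty$. Then $E$ and $\Omega$ are $r_j$-round for all $j\ge j_0$.

*Step 2: if $p=(g(b),b)\in\bar E$, then $g(b)=\psi(b)$.* This needs an argument because $E$ need not be closed. With $\rho_j=r_j^{8/9}$, roundness provides balls

$$
p+\rho_j\big((t_j,y_j)+B_M\big)\subset E,\qquad \limsup_j|(t_j,y_j)|\le1 .
$$

Since $E\subset\Omega$ and $g$ is $R$-Lipschitz, each ball $(t_j,y_j)+B_M$ lies in the closed cone $\{(t,y)\mid t\ge-R|y|\}$.

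Suppose that $|y_j|>1$ for all large $j$. A subsequence of $(t_j,y_j)$ then converges to a point $(0,y)$ with $|y|=1$, and $(0,y)+B_M$ lies in the same cone. But this ball contains $(-t,t^2y)$ for $0<t<1$, and that point is outside the cone when $t<1/R$.

Hence infinitely many of the balls in $E$ meet the line $\mathbb R\times\{b\}$. They shrink to $p$, so $\psi(b)\le g(b)$.

*Step 3: the exceptional right-hand sides.* Let $X_j$ be the set of $b\in\tau B_m$ such that

$$
g(b)\le2L,\qquad\min_{|y|\le r_j}g(b+y)=g(b)-Rr_j .
$$

Let $X$ consist of the points that belong to $X_j$ for all large $j$. The condition $b\in X$ is Borel in $(\Theta,b)$.

Suppose that $b\in\tau B_m$, $g(b)\le2L$ and $g(b)<\psi(b)$. By Step 2, the minimum defining $g(b)$ is attained at a point $(t,y)$ with $y\ne b$. Then $g$ decreases with slope $R$ along the segment from $b$ to $y$, so $b\in X$.

Put $Q=[-2L,2L]\times\tau B_m$. For $b\in X_j$, all points $(t,b)$ with $g(b)-Rr_j\le t<g(b)$ lie in $Q\cap((\Omega+r_jB_M)\setminus\Omega)$. Lemma 2.3 gives

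$$
Rr_j\operatorname{vol}X_j\le5\cdot2^{j_0}r_j\cdot4L\operatorname{vol}(\tau B_m)\qquad(j\ge j_0).
$$

By Fatou's lemma, Fubini's theorem and (2.5),

$$
\mathbb P(b\in X)\le\frac{20L}R\,\mathbb E\,2^{j_0}\le\frac{\Lambda^{49}}R .
$$

*Step 4: the multiplier.* By Rademacher's theorem, $g$ is almost surely differentiable at $b$. Assume this, and let $b\notin X$. If $g(b)>2L$, then (b) holds. Otherwise $g(b)=\psi(b)$, so the problem is feasible and $R$ is exact. Put $y^*=-\nabla g(b)$. Then $|y^*|\le R$, and for every $(x,u)$, with $y=\tilde G(x,u)$,

$$
\tilde f(x,u)\ge g(b+y)=\psi(b)-\langle y^*,y\rangle+o(|y|).
$$

This is (1.3), so (a) holds. The last assertion follows by letting $R\to\infty$. □

**Remark.** Under (i)–(iii), the set $\bar E$ almost surely has finite perimeter, however large the family $(\Phi_u)$ is. Indeed, the functions $\max\{0,1-\operatorname{dist}(\cdot,\bar E)/r_j\}$ converge in $L^1$ to its indicator function. Their gradients are bounded in $L^1$ by Lemma 2.3.

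We turn to local solutions. Let $S_u=\mathbb R^n$, and replace (ii) and (iii) by

(ii)′ $U$ is a separable metric space;

(iii)′ $(f,G)$ is differentiable in $x$, and each point of $\mathbb R^n\times U$ has a neighbourhood on which $(f,G)$ and $D_x(f,G)$ are bounded and $D_x(f,G)$ is Lipschitz in $x$, uniformly in $u$.

**Theorem 2.2.** *Assume* (i), (ii)′ *and* (iii)′. *For Lebesgue almost every $(a,A,b)$, every local solution of the perturbed problem has a neighbourhood such that it solves the problem restricted to this neighbourhood, and the restricted problem is calm and has a supporting multiplier.*

Proof. Consider the sets $(z+\delta B_n)\times U'$ on which the bounds of (iii)′ hold, with $z$ and $\delta>0$ rational and $U'$ in a countable base of $U$. There are countably many of them. Every local solution lies in the interior of one of them and is a global solution there. So it suffices to treat one such set.

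The substitution $x=z+\delta\xi$ gives a problem satisfying (i)–(iii) for some $L$. Up to an additive constant in the objective, its perturbation is $(\delta a,\delta A,b-Az)$. This is an invertible linear function of $(a,A,b)$.

Cover the space of perturbations by countably many translates of $(B_n)^M\times B_m$. Absorbing the centre of a translate into the data changes only $L$. The last assertion of Theorem 2.1, with $\tau=1$, shows that the exceptional perturbations in each translate form a null set. □

## 3. APPLICATIONS

We begin with the inclusion (1.2). Put $\tilde F(x)=F(x)+Ax-b$. The adjoint map used in [16] is

$$
\tilde F^*(y^*;x,y)=\{x^*\mid(-x^*,y^*)\in C_{\operatorname{gph}\tilde F}(x,y)^*\}.
$$

**Proposition 3.1.** *Assume* (i)–(iii), *with $f$ differentiable on $\mathbb R^n$ and independent of $u$, and let $R>0$. Outside an event of probability at most $\Lambda^{49}/R$, there is $y^*$ with $|y^*|\le R$ such that every global minimizer $\hat x$ of $\tilde f$ subject to $0\in\tilde F(x)$ satisfies*

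$$
0\in\nabla\tilde f(\hat x)+\tilde F^*(y^*;\hat x,0),\qquad y^*\in T_{\tilde F(\hat x)}(0)^*\subset-N_{\tilde F(\hat x)}(0). \tag{3.1}
$$

*If $\tilde F(\hat x)$ is convex, then also $\langle y^*,y\rangle\ge0$ for all $y\in\tilde F(\hat x)$.*

Proof. In case (b) of Theorem 2.1 there is nothing to prove. In case (a), take the supporting multiplier $y^*$. Let $(\hat x+\lambda_ih_i,\lambda_ik_i)\in\operatorname{gph}\tilde F$, with $\lambda_i\downarrow0$ and $(h_i,k_i)\to(h,k)$. Insert these points in (1.3) and divide by $\lambda_i$. In the limit,

$$
\langle\nabla\tilde f(\hat x),h\rangle+\langle y^*,k\rangle\ge0\quad\text{for all }(h,k)\in T_{\operatorname{gph}\tilde F}(\hat x,0).
$$

Restriction to Clarke's tangent cone gives the first relation. If $k\in T_{\tilde F(\hat x)}(0)$, then $(0,k)\in T_{\operatorname{gph}\tilde F}(\hat x,0)$, which gives the second. Finally, a convex set containing $0$ lies in its contingent cone at $0$. □

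Relations (3.1) are the conclusions of [16, Props. 2.1 and 2.2], with the abstract constraint absorbed in $F$. For the present class of perturbed problems they require neither a regular point nor Clarke regularity of the graph.

Next let $K\subset\mathbb R^m$ be an arbitrary nonempty closed set, and consider

$$
\tilde f(x,u)\to\inf\quad\text{subject to}\quad\tilde\mu(x,u)=\mu(x,u)+Ax-b\in K,\quad x\in\mathbb R^n,\ u\in U. \tag{3.2}
$$

**Proposition 3.2.** *Let $U$ be a closed subset of a separable Banach space $Z$, and let $n\ge10(m+1)$. Let $(f,\mu)$ be locally Lipschitz on $\mathbb R^n\times Z$ and satisfy* (iii)′. *For almost every $(a,A,b)$, every local solution $(\hat x,\hat u)$ of* (3.2) *admits $k^*\in T_K(\tilde\mu(\hat x,\hat u))^*$ with*

$$
0\in\partial\big(\tilde f-\langle k^*,\tilde\mu\rangle\big)(\hat x,\hat u)+\{0\}\times N_U(\hat u).
$$

Proof. Apply Theorem 2.2 with $U\times K$ in place of $U$ and $G=\mu(x,u)-k$. Put $k^*=-y^*$ and $\hat k=\tilde\mu(\hat x,\hat u)$. For $(x,u,k)\in\mathbb R^n\times U\times K$ near $(\hat x,\hat u,\hat k)$,

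$$
\tilde f(x,u)-\langle k^*,\tilde\mu(x,u)-k\rangle\ge\tilde f(\hat x,\hat u)-o(|\tilde\mu(x,u)-k|). \tag{3.3}
$$

The choice $(x,u)=(\hat x,\hat u)$ gives $k^*\in T_K(\hat k)^*$.

Now choose $k=\hat k$. Since $\tilde\mu$ is locally Lipschitz, (3.3) shows that Clarke's directional derivative of $\tilde f-\langle k^*,\tilde\mu\rangle$ at $(\hat x,\hat u)$ is nonnegative on $\mathbb R^n\times C_U(\hat u)$. This derivative is continuous and sublinear, so the sum rule of convex analysis gives the inclusion. □

In particular, take $U=Z$, $K=\{0\}$ and data of class $C^2$. Then the classical Lagrange rule holds at all local solutions for almost every member of a finite-dimensional family of perturbations.

Inequality (3.3) can be tested on any variation of the solution, and one multiplier serves for all of them. We illustrate this on a control system with a design parameter $x\in\mathbb R^n$:

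$$
\dot\xi(t)=\phi(\xi(t),x,u(t)),\qquad\xi(0)=\xi_0,\qquad u(t)\in V,\quad t\in[0,1].
$$

The state is finite-dimensional and $V\subset\mathbb R^q$ is compact. Assume that $\phi$ and its first two derivatives in $(\xi,x)$ are continuous, and that $|\phi|\le\text{const}\cdot(1+|\xi|+|x|)$. Let $U$ be the set of measurable controls with the $L^1$ metric. In (3.2) take $f=c_0(\xi(1),x)$ and $\mu=c(\xi(1),x)$, where $c_0$ and $c$ are of class $C^2$.

**Proposition 3.3.** *Under these assumptions, let $n\ge10(m+1)$. For almost every $(a,A,b)$, every local solution $(\hat x,\hat u)$, with trajectory $\hat\xi$, satisfies the maximum principle in normal form. That is, there is $k^*\in T_K(\tilde\mu(\hat x,\hat u))^*$ such that the solution of*

$$
-\dot p=D_\xi\phi(\hat\xi,\hat x,\hat u)^Tp,\qquad-p(1)=\nabla_\xi\big(c_0-\langle k^*,c\rangle\big)(\hat\xi(1),\hat x)
$$

*has the property that $\hat u(t)$ maximizes $\langle p(t),\phi(\hat\xi(t),\hat x,\cdot)\rangle$ over $V$ for almost every $t$.*

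Proof. The space $U$ is separable, and (iii)′ follows from Gronwall's inequality for the state and its first two derivatives in $x$. As before, we obtain (3.3) and $k^*\in T_K(\hat k)^*$.

Let $t\in(0,1)$ be a Lebesgue point of $\phi(\hat\xi(\cdot),\hat x,\hat u(\cdot))$ and let $v\in V$. Put

$$
\Delta=\phi(\hat\xi(t),\hat x,v)-\phi(\hat\xi(t),\hat x,\hat u(t)).
$$

Replace $\hat u$ by $v$ on $[t-\lambda,t]$. The terminal state changes by $\lambda\Psi(1,t)\Delta+o(\lambda)$, where $\Psi$ is the transition matrix of the linearized system. Thus $\tilde\mu$ changes by $O(\lambda)$, and $\tilde f-\langle k^*,\tilde\mu\rangle$ changes by $-\lambda\langle p(t),\Delta\rangle+o(\lambda)$. Inequality (3.3) with $k=\hat k$ gives $\langle p(t),\Delta\rangle\le0$. □

Three examples mark the limits of the theorems.

**Example 3.1** (the usual constraint qualification is not generic). We use a function of Kupka's type [12],

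$$
\gamma(u)=\sum_{i\ge1}\big(3\cdot2^{-i/3}u_i^2-2u_i^3\big),\qquad u\in\ell^2 .
$$

It is smooth, its critical points are given by $u_i\in\{0,2^{-i/3}\}$, and its critical values fill $[0,1]$.

Let $G(x,u)=J(u)x+c(u)$, where each entry of $J$ and $c$ is the function $2\gamma-1$ on its own copy of $\ell^2$. Let $f=|x|^2$. Whenever the entries of $A$ and $b$ lie in $[-1,1]$, there is $\hat u$ with $J(\hat u)=-A$, $c(\hat u)=b$, $DJ(\hat u)=0$ and $Dc(\hat u)=0$. Then $(-a/2,\hat u)$ is a global solution at which the full derivative of $\tilde G$ vanishes.

**Example 3.2** (the matrix $A$ and at least $m$ smooth variables are needed). Let $N_k\subset B_m$ be a finite $4^{-k}$-net, and let $U$ be the compact set

$$
(\{0\}\times B_m)\cup\bigcup_{k\ge1}(\{-2^{-k}\}\times N_k).
$$

For $u=(t,y)$ put $S_u=B_n$, $f=|x|^2+t$ and $G=y$. Let $\tau\le1/(2m)$.

Suppose that $n<m$, or that $n$ is arbitrary and $A$ is replaced by $0$. Almost surely $b\notin N_k+A\mathbb R^n$ for all $k$, so only points with $t=0$ are feasible. The unique solution is $\hat x=-a/2$, $\hat u=(0,b-A\hat x)$. Moving $\hat u$ to a nearest point of $\{-2^{-k}\}\times N_k$ lowers the objective by $2^{-k}$ and violates the constraint by at most $4^{-k}$. So the problem is almost surely not calm, even locally.

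**Example 3.3** (the order $1/R$ is sharp). Let $m=1$, $U=\{0,1\}$, $S_u=B_n$ and $\tau\le1/4$. Put $\Phi_0(x)=(1,x_1)$ and $\Phi_1(x)=(-1,0)$. The choice $u=0$ is always feasible.

If $|A|<|b|<|A|+1/R$, then $u=1$ is infeasible and the optimal value is at least $3/4$. The penalized infimum, however, is less than $1/4$. The probability of this event is $\tau^{-1}\mathbb E\min\{1/R,\tau-|A|\}$, which is asymptotic to $1/(\tau R)$ as $R\to\infty$.

## CONCLUSION

For problems with $m$ constraints and at least $10(m+1)$ uniformly smooth variables, feasibility almost surely implies calmness after an affine perturbation in those variables. Under (i)–(iii), the parameter $\Lambda^{49}/\delta$ is exact, or detects infeasibility, with probability at least $1-\delta$. Integer variables, controls and the geometry of $U$ affect this bound only through $L$. For this class of perturbed problems, this justifies the exact penalization proposed in [16].

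The results do not decide whether a given unperturbed problem is calm. The quantitative bound concerns the global optimal value, while for local solutions we prove only the existence of a penalty parameter and a multiplier. The order $1/R$ and the linear growth of $n$ in $m$ cannot be improved, but the constants $10$ and $49$ have not been optimized. We do not know the least admissible $n$ between $m$ and $10(m+1)$, or whether the perturbation of the objective can be omitted.

### References

[1] *S. M. Bates:* On smooth rank-1 mappings of Banach spaces onto the plane. J. Differential Geom. 37 (1993), 729–733.

[2] *R. Beier, B. Vöcking:* Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35 (2006), 855–881.

[3] *J. Bolte, A. Hochart, E. Pauwels:* Qualification conditions in semialgebraic programming. SIAM J. Optim. 28 (2018), 1867–1891.

[4] *J. V. Burke:* Calmness and exact penalization. SIAM J. Control Optim. 29 (1991), 493–497.

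[5] *F. H. Clarke:* A new approach to Lagrange multipliers. Math. Oper. Res. 1 (1976), 165–174.

[6] *F. H. Clarke:* Optimization and Nonsmooth Analysis. Wiley, New York 1983.

[7] *D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis:* Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26 (2016), 513–534.

[8] *L. C. Evans, R. F. Gariepy:* Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton 1992.

[9] *B. R. Hunt, T. Sauer, J. A. Yorke:* Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. Amer. Math. Soc. 27 (1992), 217–238.

[10] *A. D. Ioffe:* A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. 335 (2007), 882–901.

[11] *M. Kneser:* Über den Rand von Parallelkörpern. Math. Nachr. 5 (1951), 241–251.

[12] *I. Kupka:* Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. Proc. Amer. Math. Soc. 16 (1965), 954–957.

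[13] *H. Lefebvre, M. Schmidt:* Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization. Preprint, Optimization Online, 2024.

[14] *A. Lerario, L. Rizzi, D. Tiberio:* Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296.

[15] *T. Lew, R. Bonalli, L. Janson, M. Pavone:* Estimating the convex hull of the image of a set with smooth boundary: error bounds and applications. arXiv:2302.13970.

[16] *J. V. Outrata:* On necessary optimality conditions in a class of optimization problems. Aplikace matematiky 34 (1989), 466–474.

[17] *R. T. Rockafellar:* Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming. Math. Programming Study 17 (1982), 28–66.

[18] *M. Rudelson, R. Vershynin:* Smallest singular value of a random rectangular matrix. Comm. Pure Appl. Math. 62 (2009), 1707–1739.

[19] *D. A. Spielman, S.-H. Teng:* Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51 (2004), 385–463.

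[20] *J. E. Spingarn, R. T. Rockafellar:* The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4 (1979), 425–430.
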